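# Sharp uniform-in-decision rates for CART weights in contextual chance-constrained programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Liu et al. (2026) approximate decision-dependent chance constraints by averaging over clusters of similar observations. For clusters given by a regular random-split tree, their main theorem asserts uniform consistency and leaves the rate open. **Methodology/results:** We determine the rate. Depending on the split probabilities, the worst-case error is polynomial with an explicit exponent, is a power of $\log\log N$, or does not vanish. The first rate is sharp up to logarithms and the second up to constants. The third case shows that the consistency assertion needs an extra condition. We also find exactly how much randomization a uniformly consistent tree can tolerate, and give a tree that converges almost surely at nearly the minimax rate. **Managerial implications:** Drawing split coordinates uniformly gives extremely slow convergence with one price and can give infeasible decisions with two. With one price and median cuts, it is best to split on the price half as often as on each feature.

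**Key words:** Contextual Optimization, Decision-dependent Uncertainty, Chance Constraints, Regression Trees, Branching Random Walks

## 1. Introduction

A contextual chance-constrained program selects a decision $z$ after a context $x$ is observed. When the decision influences the outcome $Y$, the program is

$$
\min_{z\in\mathcal Z}\ \mathbb E[l(z,Y)\mid z,x]\quad\text{s.t.}\quad g_\xi(z\mid x):=\mathbb P(\psi_\xi(z,Y)\le0\mid z,x)\ge1-\alpha_\xi,\qquad \xi=1,\dots,\Xi .
$$

Liu et al. (2026) replace $g_\xi$ by a frequency $\hat g_\xi$ within a cluster of historical observations. An optimizer may exploit any decision at which $\hat g_\xi$ is too large, so the error must be small uniformly in $z$. Their Theorem 1 addresses this for nearest neighbor (kNN), local sample average (LSA) and regression tree (CART) clusters. For trees it asserts convergence in probability, and the authors note that they have no rate.

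The difficulty is that varying the decision visits many leaves. The leaf of any one decision is small with high probability, but the widest of these leaves need not be. This paper makes three contributions.

First, we find the rate for every fixed vector of split probabilities (Theorem 1). The upper bounds require neither honesty nor uniformly distributed covariates. One of the three regimes is a counterexample to the CART assertion of Liu et al.

Second, we allow the split probabilities to depend on the cell, subject to a floor $\pi$. We find the largest floor compatible with uniform consistency. For small floors we obtain almost sure convergence, uniformly over decisions and contexts, at nearly the minimax rate (Theorem 2).

Third, for the price-setting newsvendor we show that the error reaches the prescribed decision, and we compute the best split probabilities for median cuts.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, Section 5 applies them, and Section 6 concludes. All proofs are in the Electronic Companion.

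## 2. Relevant Literature

### 2.1. Local Weights

Weighted sample averages for prescriptive problems were developed by Bertsimas and Kallus (2020) and Bertsimas and McCord (2019). For kNN weights in dimension $d$, Portier (2021) proves the uniform bound $\sqrt{\log N/k}+(k/N)^{1/d}$ over Vapnik–Chervonenkis (VC) classes with Lipschitz conditional means. With the best $k$, this is the minimax order of Stone (1982). Einmahl and Mason (2005) treat kernel weights. The tree is therefore the part of the theorem of Liu et al. that remained open.

### 2.2. Random-split Trees

Meinshausen (2006) and Wager and Athey (2018) control the leaf containing a fixed point. Klusowski (2021) gives mean square rates for centered and median forests. Zhang et al. (2024) and Bettinger et al. (2026) obtain optimal uniform rates by forcing balanced cells, and the latter show that random splits can be suboptimal. Cattaneo et al. (2022) prove inconsistency of CART caused by very unbalanced cuts, which regular trees exclude.

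The closest observation is due to Bladt and Lemvig (2026). They note that a centered tree can contain a path that never cuts a coordinate chosen with probability below $1/2$, and they modify the splitting rule to obtain uniform consistency. Our inconsistency result rests on the same mechanism. To our knowledge, the criterion at a fixed context, the two sharp rates and the threshold on $\pi$ are new.

Several tools are borrowed. Concentration over all boxes, which makes honesty unnecessary, is an idea of Wager and Walther (2015), also used by Bettinger et al. (2026). The iterated logarithm in critical branching random walks is due to Bramson (1978); see also Dekking and Host (1991). The polynomial regime uses the first moment method of Biggins (1976) and a second moment argument with cyclic shifts, in the style of McDiarmid (1995) and Addario-Berry and Reed (2009). We prove the versions we need.

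## 3. Preliminaries

Write $z=(z_1,z_2)\in\mathcal Z=[0,1]^{d^{z_1}}\times\mathcal Z_2$, where $\mathcal Z_2$ is a compact subset of a Euclidean space and only $z_1$ affects the outcome. Let $x\in[0,1]^{d^x}$, with $d^{z_1},d^x\ge1$ and $d=d^{z_1}+d^x$. Put $u=(z_1,x)=(u^1,\dots,u^d)$.

The data $(u_i,y_i)_{i\le N}$ are i.i.d. As in Liu et al., the conditional law $P_u$ of $y_i$ given $u_i=u$ is the law of the outcome at $u$. Thus $g_\xi(z\mid x)=G_\xi(z,(z_1,x))$, where $G_\xi(z,u)=P_u(\psi_\xi(z,Y)\le0)$. Let $n(A)$ be the number of $u_i$ in $A$.

**Definition 1 (Regular random-split tree).** Fix $\lambda\in(0,1/2]$ and a leaf size $k$. Starting from $[0,1]^d$, every cell with $n\ge2k$ points is cut into two boxes. The other cells are leaves.

1. Given the data and the cuts above the cell, coordinate $j$ is drawn with probability $p_j$.
2. A *threshold rule* then cuts that coordinate, leaving at least $\max\{k,\lfloor\lambda n\rfloor\}$ points in each child. The rule may use the outcomes, auxiliary data and the cuts above the cell.
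3. Given the data and the cuts above them, disjoint subtrees are grown independently.

The tree has *floor* $\pi$ if all $p_j\ge\pi$ at every cell. It has *fixed probabilities* if $(p_j)$ is the same at every cell. A *median tree* has $\lambda=1/2$.

Up to rounding, these are the regular random-split trees of Wager and Athey (2018). Our sharp lower bounds use the *extreme rule for coordinate $j$*. It gives one child exactly $\max\{k,\lfloor\lambda n\rfloor\}$ points. That child is the upper one in cuts along $j$ and the lower one in all other cuts. This rule ignores the outcomes, so it is honest.

**Definition 2 (CART approximation and uniform error).** If $A$ is the leaf containing $(z_1,x)$, then

$$
\hat g_\xi(z\mid x)=\frac1{n(A)}\sum_{u_i\in A}\mathbb I\{\psi_\xi(z,y_i)\le0\}.
$$

Let $\Delta_N=\max_\xi\sup|\hat g_\xi(z\mid x)-g_\xi(z\mid x)|$, with the supremum taken in one of two ways:

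- over $z$ at a fixed $x$, in which case we put $s=d^{z_1}$;
- over both $z$ and $x$, in which case we put $s=d$.

Let $\mathcal U$ be the set of queries $u$ involved. Its first $s$ coordinates are called *free*.

The first choice is the uniform-in-decision error of Liu et al.

**Definition 3 (Nominal size).** The *share* of a child is its fraction of the parent's points, clipped to $[\lambda,1-\lambda]$. Sibling shares sum to one. For a cell $A$, let $a_j(A)$ be the product of the shares at the cuts along $j$ on its path, and let $\mu(A)=\prod_ja_j(A)$. Let $\Lambda$ be the largest $a_j(A)$ over all $j$ and all leaves $A$ that meet $\mathcal U$.

## 4. Asymptotic Results

### 4.1. Assumptions

**Assumption 1 (Design).** The density of $u_i$ on $[0,1]^d$ is Lipschitz and bounded away from zero.

**Assumption 2 (Smoothness).** There is $\beta\in(0,1]$ such that $|G_\xi(z,u)-G_\xi(z,u')|\le L\|u-u'\|^\beta$ for all $\xi,z,u,u'$.

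**Assumption 3 (Constraint complexity).** For each $\xi$, one of the following holds.

- (a) The sets $\{y:\psi_\xi(z,y)\le0\}$, $z\in\mathcal Z$, form a VC class.
- (b) $\psi_\xi(\cdot,y)$ is $L$-Lipschitz for every $y$, and $\psi_\xi(z,Y)$ has density at most $L$ under every $P_u$.

**Assumption 4 (Leaf size).** $k=\lceil C_0N^\delta\rceil$ with $C_0>0$ and $0<\delta<1$.

These assumptions hold throughout, and suprema are taken to be measurable. Put

$$e_N=\sqrt{\log N/k},\qquad \rho=k/N .$$

Statements are for large $N$. The positive constants $c,C$ may change from line to line. They do not depend on $N$ or on the threshold rule.

All lower bounds use the following *test instances*. The $u_i$ are uniform, $\mathcal Z_2=[0,1]$, there is one constraint $\psi(z,y)=y-z_2$, and

$$
P_u(Y\le y)=y+h(u)\varphi(y),\qquad \varphi(y)=\tfrac12y(1-y)(2y-1),\qquad 0\le y\le1 .
$$

The function $h$ is either

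$$
h_{j,v}(u)=|u^j-v|^\beta\qquad\text{or}\qquad h_\ell(u)=\frac1d\sum_{j=1}^d\operatorname{dist}(u^j,\ell\mathbb Z)^\beta .
$$

The conditional density of $Y$ is continuous and lies in $[1/2,5/4]$. Assumptions 1–3 hold with constants independent of $j,v,\ell$.

### 4.2. Asymptotic Consistency

Two lemmas reduce the error to the width of the leaves.

**Lemma 1 (Box averages).** With probability at least $1-N^{-2}$, for all $\xi$, all $z$ and all boxes $A$ with $n(A)\ge k$,

$$
\Big|\frac1{n(A)}\sum_{u_i\in A}\big(\mathbb I\{\psi_\xi(z,y_i)\le0\}-G_\xi(z,u_i)\big)\Big|\le Ce_N .
$$

**Lemma 2 (Cell geometry).** Every cell has $\mu(A)\asymp n(A)/N$. Hence leaves have $\mu(A)\asymp\rho$, and their depths lie between deterministic integers $t_0,t_1\asymp\log N$. With probability at least $1-N^{-2}$, every cell of every tree has side lengths $\ell_j(A)\asymp a_j(A)$.

Let $\mathcal E$ be the intersection of the events constructed in the proofs of these lemmas, so that $\mathbb P(\mathcal E)\ge1-2N^{-2}$.

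**Proposition 1 (Error and leaf width).** The following hold on $\mathcal E$.

1. $\Delta_N\le C(e_N+\Lambda^\beta)$.
2. In the instance $h_{j,v}$, suppose the leaf $A$ contains a query $(z_1,x)$ whose $j$th coordinate is $v$. Then for $z_2\ge1/2$,
$$\hat g(z\mid x)-g(z\mid x)\ge c\,\varphi(z_2)a_j(A)^\beta-Ce_N .$$
3. In the instance $h_\ell$, if a leaf meeting $\mathcal U$ has a free side longer than $\ell$, then $\Delta_N\ge c\ell^\beta$.

A wide leaf is one that was rarely cut along some coordinate. To count such cuts, *mark* one coordinate in each cell, as a function of the data and the cuts above it. At a given cell, let $p^-$ be the probability of cutting the marked coordinate, and let $p^+$ be the probability of cutting an unmarked free coordinate. Let $K$ be the smallest number of marked cuts on the path to a leaf meeting $\mathcal U$.

**Proposition 2 (Leaves with few cuts).** The following hold conditionally on the data, for integers $m\ge0$.

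1. If $p^-\le\omega p^+$ at every cell, with $\omega<1$, then $\mathbb P(K=0)\ge1-\omega$.
2. If $p^+\le p^-=p$ at every cell, for a constant $p>0$, then $\mathbb P(K\le m)\le(16/p)(t_0+1)^{-2^{-m}}$.
3. Suppose the probabilities are fixed, coordinate $j$ is always marked, and $p^+=p^->0$. Let $v$ be a value of $u^j$ on $\mathcal U$. With probability at least $(t_1+1)^{-2^{-m}}$, some leaf meeting $\{u\in\mathcal U:u^j=v\}$ has at most $m$ marked cuts.

Now consider fixed positive probabilities, and define

$$
p_j^+=\sum_{i\le s,\ i\ne j}p_i,\qquad D=\max_{1\le j\le d}\,(p_j^+-p_j).
$$

We have $D<0$ exactly when $s=1$ and $p_1<\min_{j\ge2}p_j$. In that case, for $q>0$, let $\eta_j(q)$ be the unique real root of $\Phi_j(q,\eta)=1$, where

$$
\begin{aligned}
\Phi_1(q,\eta)&=p_1\big[\lambda^{q-\eta}+(1-\lambda)^{q-\eta}\big]+(1-p_1)\lambda^{-\eta},\\
\Phi_j(q,\eta)&=p_1\big[\lambda^{-\eta}+(1-\lambda)^{-\eta}\big]+p_j(1-\lambda)^{q-\eta}+(1-p_1-p_j)\lambda^{-\eta},\qquad j\ge2 .
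\end{aligned}
$$

The exponents in the main theorem are

$$
\gamma=\min_j\max_{q\ge\beta}\frac{\beta\,\eta_j(q)}q,\qquad \theta=\beta\log_2\frac1{1-\lambda},\qquad \theta'=\beta\log_2\frac1\lambda .
$$

**Theorem 1 (Rate of estimating chance constraints with CART).** Let the tree have fixed positive probabilities.

**(a)** If $D<0$, then $\gamma>0$ and every threshold rule satisfies

$$\mathbb E\Delta_N\le C(e_N+\rho^\gamma).$$

At $x=0$, an extreme rule satisfies $\mathbb E\Delta_N\ge c(\log N)^{-4}(e_N+\rho^\gamma)$ on a test instance, which may depend on $N$.

**(b)** If $D=0$, every threshold rule satisfies

$$\mathbb E\Delta_N\le C(\log\log N)^{-\theta}.$$

There is a test instance on which, for each $\varepsilon>0$, every threshold rule has $\Delta_N\ge c_\varepsilon(\log\log N)^{-\theta'}$ with probability at least $1-\varepsilon-o(1)$. For an extreme rule, with $x=0$ if the context is fixed, this lower bound holds with $\theta$ in place of $\theta'$.

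**(c)** If $D>0$, choose $j$ with $p_j^+>p_j$. There is a test instance on which every threshold rule has $\Delta_N\ge c$ with probability at least $1-p_j/p_j^+-o(1)$.

Uniform consistency on all instances is therefore equivalent to $D\le0$. In case (a), the best choice is $\delta=2\gamma/(1+2\gamma)$, which gives the rate $N^{-\gamma/(1+2\gamma)}$ up to logarithms. In case (b), a median tree has $\theta=\theta'=\beta$.

**Remark 1.** Take $\beta=1$, $d^{z_1}\ge2$, $p_j=1/d$, the loss $l=z_2$ and any honest regular threshold rule. The test instance in (c) meets the hypotheses for CART in Theorem 1 of Liu et al., but $\Delta_N$ does not tend to zero in probability. Their proof uses a sup-norm statement quoted from Bertsimas and McCord (2019, Lemma 7). As quoted, that statement fails on the same instance.

If $s\ge3$, every fixed probability vector has $D>0$, so the probabilities must adapt to the cell. The *widest-side tree* with floor $\pi$ gives probability $1-(d-1)\pi$ to a coordinate with largest $a_j$, and probability $\pi$ to each other coordinate. Put

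$$r=\min\{s,d-1\},\qquad \pi^*=\frac1{r+d-1}.$$

**Theorem 2 (Admissible randomization).** Let $0<\pi\le1/d$.

**(a)** If $\pi>\pi^*$, there is a test instance on which no tree with floor $\pi$ has $\Delta_N\to0$ in probability.

**(b)** If $\pi\le\pi^*$, the widest-side tree has $\mathbb E\Delta_N\to0$ for every threshold rule. If $\pi<\pi^*$, it has $\mathbb E\Delta_N\le CN^{-c}$.

**(c)** Let $s=d$. For each $\varepsilon\in(0,1)$ and all sufficiently small $\pi$, the widest-side median tree satisfies

$$\Delta_N=O\big(e_N+\rho^{(1-\varepsilon)\beta/d}\big)\quad\text{almost surely.}$$

Conversely, for each $\pi$ and $\lambda$ there is $\varepsilon>0$ such that every tree with floor $\pi$ has $\Delta_N\ge c\rho^{(1-\varepsilon)\beta/d}$ with probability tending to one, on a test instance depending on $N$.

With $\varepsilon=0$ and the best $\delta$, the bound in (c) would be the minimax rate $N^{-\beta/(2\beta+d)}$ up to logarithms. A single random-split tree can thus come arbitrarily close to the optimal bias exponent $\beta/d$, but cannot reach it.

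These rates give safety margins. On the event $\Delta_N\le\tau$, every decision with $\hat g_\xi\ge1-\alpha_\xi+\tau$ for all $\xi$ is feasible. Every decision with $g_\xi\ge1-\alpha_\xi+2\tau$ for all $\xi$ passes this test.

## 5. Illustrative Example: Price-setting Newsvendor Problem

Let $z_1$ be a rescaled price, $z_2$ an order quantity and $Y$ the demand. For both the service-level and the profit-target constraint, the acceptable demands form a half-line, the whole line or the empty set. Assumption 3(a) therefore holds. Assumption 2 holds if the demand distribution function is uniformly Hölder in price and context.

The test instances are service-level constraints. They show that the optimizer does select a bad leaf.

**Corollary 1 (Infeasible prescriptions).** Fix $x$, let $v$ be its last coordinate, and take the instance $h_{d,v}$. Let $p_j=1/d$ and $0<\alpha<1/2$. Let $\hat z$ minimize $z_2$ subject to $\hat g(z\mid x)\ge1-\alpha$. For every threshold rule, the violation $1-\alpha-g(\hat z\mid x)$ is

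- at least $c_\varepsilon(\log\log N)^{-\theta'}$ with probability at least $1-\varepsilon-o(1)$, if $d^{z_1}=1$;
- at least $c$ with probability at least $1-1/d^{z_1}-o(1)$, if $d^{z_1}\ge2$.

In this instance prices have no effect on demand. The optimizer uses them only to reach a leaf that mixes dissimilar contexts. With one price, a change of split probabilities restores a polynomial rate.

**Corollary 2 (Best split probabilities).** For a median tree with $s=1$, the exponent $\gamma$ is maximized uniquely by

$$p_1=\frac1{2d-1},\qquad p_2=\dots=p_d=\frac2{2d-1}.$$

The maximum is

$$
\gamma=\beta\max_{q>1}\ -\frac1q\log_2\Big(1-\frac{1-2^{1-q}}{2d-1}\Big)\ \ge\ \frac{\beta}{4(2d-1)\ln2}.
$$

## 6. Conclusion

The uniform error of the CART approximation depends on a competition between cuts that shrink a given side and cuts that create more leaves for the optimizer to search. This competition determines both whether the approximation is consistent and how fast it converges.

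We have not determined the logarithmic factor in Theorem 1(a) or the exact exponent of the widest-side tree. The lower bounds concern continuous decisions. On a fixed finite price list at a fixed context, pointwise results already give uniformity.

# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Lemma 1

Condition on the $u_i$. The outcomes are then independent, and boxes select at most $(N+1)^{2d}$ index sets. Fix $\xi$ and one such set, of size $n\ge k$.

Under Assumption 3(a), symmetrization and Sauer's lemma bound the expected supremum over $z$ by $C\sqrt{\log N/n}$. Neither step needs identical distributions. By the bounded differences inequality, the supremum exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$.

Under Assumption 3(b), take a $1/N$-net of $\mathcal Z$ of polynomial size. If $z$ is within $1/N$ of a net point $z'$, then

$$\mathbb I\{\psi_\xi(z',y)\le-L/N\}\le\mathbb I\{\psi_\xi(z,y)\le0\}\le\mathbb I\{\psi_\xi(z',y)\le L/N\}.$$

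The means of the outer indicators differ by at most $2L^2/N$. Apply Hoeffding's inequality to each of them.

In both cases, deviations $t=Ce_N$ with $C$ large and a union bound give the claim. Q.E.D.

### EC.1.2. Proof of Lemma 2

Clipping changes a share by at most $1/k$. Unclipped shares are thus at most $1-\lambda/2$, and depths are $O(\log N)$. It follows that

$$n(A)/N=\mu(A)\,(1+O(1/k))^{O(\log N)}\asymp\mu(A).$$

At depth $t$ we have $\lambda^t\le\mu\le(1-\lambda)^t$. Leaves contain between $k$ and $2k-1$ points, which gives $t_0$ and $t_1$.

Let $\nu$ be the law of $u_i$. Every box lies between two boxes with corners on the grid of mesh $1/N$ whose $\nu$-measures differ by $O(1/N)$. Bernstein's inequality for the polynomially many grid boxes shows that, with probability at least $1-N^{-2}$,

$$|n(A)-N\nu(A)|\le C\big(\sqrt{N\nu(A)\log N}+\log N\big)\quad\text{for all boxes }A. \tag{EC.1}$$

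On this event, each child's fraction of its parent's $\nu$-measure equals its share times $1+O(e_N)$. The product of these errors along a path is $1+o(1)$.

Consider a cut of $A$ along $j$. The logarithm of the density is Lipschitz, so a child's fraction of $\nu(A)$ equals its fraction of the length $\ell_j(A)$ times $e^{O(\ell_j(A))}$. In particular, both length fractions are bounded away from zero. Hence $\ell_j$ decreases geometrically over successive cuts along $j$, and the errors $O(\ell_j(A))$ have a bounded sum. Multiplying over these cuts gives $\ell_j\asymp a_j$. Q.E.D.

### EC.1.3. Proof of Proposition 1

By Lemma 1, $\hat g_\xi(z\mid x)$ is within $Ce_N$ of the leaf average of $G_\xi(z,u_i)$. Assumption 2 and Lemma 2 then give part 1.

For part 2, the $j$th side of $A$ contains $v$. One of its two outer quarters is therefore at distance at least $\ell_j(A)/4$ from $v$. By (EC.1), the corresponding sub-box contains at least $n(A)/8$ points. The leaf average of $h_{j,v}$ is thus at least $c\,a_j(A)^\beta$. Since $h_{j,v}$ vanishes at the query and $\varphi(z_2)\ge0$, the claim follows.

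For part 3, the leaf contains two queries that differ only in the long coordinate and whose values of $h_\ell$ differ by $(\ell/2)^\beta/d$. At $z_2=3/4$ they have the same $\hat g$, while their values of $g$ differ by $c\ell^\beta$. Q.E.D.

### EC.1.4. Proof of Proposition 2

Consider a cell meeting $\mathcal U$. If a free coordinate is cut, both children meet $\mathcal U$. Otherwise exactly one does.

*Part 1.* Call a cell *failed* if every path from it to a leaf meeting $\mathcal U$ has a marked cut. A leaf does not fail. By induction on the number of points in a cell, its conditional probability of failing is at most

$$p^-+p^+\omega^2+(1-p^+-p^-)\omega=\omega+(1-\omega)(p^--\omega p^+)\le\omega .$$

*Part 2.* Put $f_m(t)=(16/p)(t+1)^{-2^{-m}}$. Start at any cell meeting $\mathcal U$, with any history. We claim that the probability of a chain of $t$ further cuts, through cells meeting $\mathcal U$ and with at most $m$ marked cuts, is at most $f_m(t)$. Taking the root and $t=t_0$ then proves part 2.

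The claim is trivial for $t=0$. In the step from $t$ to $t+1$, we may assume $f_m(t+1)<1$. Then $f:=f_m(t)<2$, so $y=\min\{f,1\}$ satisfies $f/2\le y\le f$. Also $f_{m-1}(t)=pf^2/16$. Conditioning on the first cut bounds the probability by

$$
p^+(2y-y^2)+(1-p^+-p)y+2p\cdot\frac{pf^2}{16}\ \le\ y-py^2+\frac{pf^2}8\ \le\ f\Big(1-\frac{pf}8\Big).
$$

For $m=0$ a marked first cut contributes nothing, so the bound still holds. Since $pf\ge16/(t+1)$, the right side is at most $f\cdot(t+1)/(t+2)\le f_m(t+1)$.

*Part 3.* Keep only the cells that meet $\{u\in\mathcal U:u^j=v\}$, and let $p=p^+=p^-\le1/2$. Continue below the leaves with independent coordinate draws. This gives a Galton–Watson tree in which a node has:

- two unmarked children with probability $p$;
- one marked child with probability $p$;
- one unmarked child otherwise.

Let $Q_m(t)$ be the probability of a path of length $t$ with at most $m$ marks. With $Q_{-1}=0$ and $Q_m(0)=1$ for $m\ge0$,

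$$Q_m(t+1)=Q_m(t)-pQ_m(t)^2+pQ_{m-1}(t).$$

Since $Q_m(t+1)\le Q_m(t)$, we have $Q_m(t)^2\ge Q_{m-1}(t)$. Moreover,

$$\frac1{Q_0(t+1)}=\frac1{Q_0(t)}+\frac p{1-pQ_0(t)}\le\frac1{Q_0(t)}+1 .$$

Thus $Q_0(t)\ge1/(t+1)$ and $Q_m(t)\ge(t+1)^{-2^{-m}}$. Every path of length $t_1$ passes through a leaf of the original tree. Q.E.D.

### EC.1.5. Proof of Theorem 1

When coordinate $j$ is under consideration, let $v$ be its value on $\mathcal U$ if it is not free, and let $v=0$ if it is free. Bounds for the tree are conditional on the data. The complement of $\mathcal E$ contributes $O(N^{-2})$ to expectations.

**Part (c).** Mark $j$ and apply Proposition 2(1) with $\omega=p_j/p_j^+$. With probability at least $1-\omega$, some leaf meeting $\mathcal U$ is never cut along $j$. It has $a_j=1$ and contains a query with $u^j=v$. Apply Proposition 1(2) with $z_2=3/4$.

**Part (b).** Mark any coordinate $j$. Proposition 2(2) gives

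$$\mathbb P(2^{-K}\ge y)\le C\exp(-y\log(t_0+1)),\qquad y>0 .$$

Integrating over $y$ gives $\mathbb E2^{-K}\le C/\log\log N$. Every leaf meeting $\mathcal U$ has $a_j^\beta\le(1-\lambda)^{\beta K}=(2^{-K})^\theta$, and $\theta\le1$. Jensen's inequality, a sum over $j$ and Proposition 1(1) prove the upper bound.

For the lower bounds, choose $j$ with $p_j^+=p_j$. Let $m$ be the least nonnegative integer with $2^{-m}\log(t_1+1)\le\varepsilon$, so that $2^m\le C_\varepsilon\log\log N$. By Proposition 2(3), with probability at least $1-\varepsilon$, some leaf contains a query with $u^j=v$ and has at most $m$ cuts along $j$.

For every rule, this leaf has $a_j\ge\lambda^m$. Under the extreme rule for $j$ with $v=0$, its path takes the lower child in each cut along $j$. That child has share $1-\lambda$, except possibly in the last $O(1)$ cuts, so $a_j\ge c(1-\lambda)^m$. Apply Proposition 1(2), noting that $e_N$ is polynomially small.

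**Part (a), upper bound.** Fix $j$. The function $\Phi_j$ increases from $0$ to $\infty$ in $\eta$ and decreases in $q$, so $\eta_j$ is smooth and increasing. Its limit as $q\to\infty$ is finite. It is also positive, because $\Phi_j(\infty,0)=1+p_j^+-p_j<1$.

Hence $\eta_j(q)/q$ attains a positive maximum on $[\beta,\infty)$. Let $q$ be a maximizer, and put $\eta=\eta_j(q)>0$ and $\eta'=\eta_j'(q)$. The first-order condition is

$$q\eta'\le\eta,\quad\text{with equality unless }q=\beta. \tag{EC.2}$$

Since $\eta>0$, the equation $\Phi_j=1$ forces $q-\eta>1$ if $j=1$, and $q-\eta>0$ if $j\ge2$.

Give a cell the weight $W=a_j^q\mu^{-\eta}$. When a cell meeting $\mathcal U$ is cut, the total weight of its children meeting $\mathcal U$ is its own weight times the factor below. Here $\sigma\in[\lambda,1-\lambda]$ is a share.

| Coordinate cut | Factor |
|---|---|
| $1$, when $j=1$ | $\sigma^{q-\eta}+(1-\sigma)^{q-\eta}$ |
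| $1$, when $j\ge2$ | $\sigma^{-\eta}+(1-\sigma)^{-\eta}$ |
| $j$, when $j\ge2$ | $\sigma^{q-\eta}$ |
| any other | $\sigma^{-\eta}$ |

The first two factors are convex and symmetric, so they are largest at the endpoints. The third is largest at $1-\lambda$ and the fourth at $\lambda$. The expected factor is therefore at most $\Phi_j(q,\eta)=1$, for every threshold rule.

By induction, the expected total weight of the leaves meeting $\mathcal U$ is at most one. Leaves have $\mu\asymp\rho$, so $\mathbb E\max a_j^q\le C\rho^\eta$. As $q\ge\beta$, Jensen's inequality gives $\mathbb E\max a_j^\beta\le C\rho^{\beta\eta/q}$. Sum over $j$ and apply Proposition 1(1).

**Part (a), lower bound.** Choose $j$ attaining the minimum in $\gamma$, and keep $q,\eta,\eta'$ as above. Take $x=0$ and the extreme rule for $j$.

*Step 1: types of children.* Choose $C_1$ so that $\mu\ge e^{C_1}\rho$ implies $\lfloor\lambda n\rfloor\ge k$. Consider a cell meeting $\mathcal U$ with $\mu\ge e^{C_1}\rho$. Its children meeting $\mathcal U$ have the following types $\tau$, listed as triples $(m_\tau,\sigma_\tau,b_\tau)$:

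$$
\begin{aligned}
j=1:\quad&(p_1,\lambda,\lambda),\ \ (p_1,1-\lambda,1-\lambda),\ \ (1-p_1,\lambda,1);\\
j\ge2:\quad&(p_1,\lambda,1),\ \ (p_1,1-\lambda,1),\ \ (p_j,1-\lambda,1-\lambda),\ \ (1-p_1-p_j,\lambda,1).
\end{aligned}
$$

A child of type $\tau$ is present with probability $m_\tau$. It multiplies $\mu$ by $\sigma_\tau$ and $a_j$ by $b_\tau$. In each line the first two types occur together, as siblings. We discard a type with $m_\tau=0$.

Extend this branching process indefinitely with the same rules. The cells counted below have $\mu\ge e^{C_1}\rho$, as do their ancestors, so the extension does not change their number.

The numbers $\hat m_\tau=m_\tau b_\tau^q\sigma_\tau^{-\eta}$ sum to $\Phi_j=1$. Put $H=\sum_\tau\hat m_\tau\log(1/\sigma_\tau)$. Differentiating $\Phi_j(q,\eta_j(q))=1$ gives $\sum_\tau\hat m_\tau\log(1/b_\tau)=\eta'H$. Set

$$n_\tau=\big\lfloor\hat m_\tau(\log(1/\rho)-C_1)/H\big\rfloor,\qquad T=\sum_\tau n_\tau\asymp\log N .$$

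A cell whose path contains exactly $n_\tau$ steps of each type satisfies

$$e^{C_1}\rho\le\mu\le C\rho,\qquad a_j\asymp\rho^{\eta'},\qquad W=W_*\asymp\rho^{q\eta'-\eta}.$$

Here $W_*$ is deterministic, and $W_*\ge c$ by (EC.2).

*Step 2: first moment.* Call a word of types *good* if it has these counts and its weight after $t$ steps is at most $W_*^{t/T}$ for every $t\le T$.

Every word with these counts has a good cyclic shift: start just after a time at which $\log W_t-(t/T)\log W_*$ is largest, where $W_t$ is the weight after $t$ steps. Under i.i.d. sampling from $(\hat m_\tau)$, the counts have probability at least $cT^{-3/2}$, by Stirling's formula with at most four types. Good words therefore have probability at least $cT^{-5/2}$.

Let $Z$ be the number of cells with a good word. A word is present with probability $\prod m_\tau$, which equals $W_*^{-1}\prod\hat m_\tau$ for a good word. Hence

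$$\mathbb EZ\ge cW_*^{-1}T^{-5/2}.$$

*Step 3: second moment.* Condition on the presence of one good word. Every other good cell equals or descends from one of at most $T$ siblings of the cells on its path. Each such sibling has weight at most $C\max\{1,W_*\}\le CW_*$.

The subtree of a sibling is independent of the conditioning, and its expected total weight is the same in every generation. Each good cell has weight $W_*$, so each sibling contributes at most $C$ good cells in expectation. Thus $\mathbb EZ^2\le CT\,\mathbb EZ$, and

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge c\,\rho^{\eta-q\eta'}(\log N)^{-7/2}. \tag{EC.3}$$

*Step 4: the error.* A good cell is $O(1)$ cuts above its leaves. On $\{Z>0\}$, some leaf meeting $\mathcal U$ therefore has $a_j\ge c\rho^{\eta'}$.

If $j\ge2$, use the instance $h_{j,0}$ and Proposition 1(2). If $j=1$, use $h_\ell$ with $\ell$ a small multiple of $\rho^{\eta'}$, together with Lemma 2 and Proposition 1(3). In both cases of (EC.2),

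$$\beta\eta'+\eta-q\eta'=\beta\eta/q=\gamma.$$

So (EC.3) gives

$$\mathbb E\Delta_N\ge c\rho^\gamma(\log N)^{-7/2}-Ce_N .$$

Finally, take $z_2=1/2$ and any fixed query. Since $\varphi(1/2)=0$ and the rule ignores the outcomes, $\hat g$ is an average of fewer than $2k$ independent fair Bernoulli variables, while $g=1/2$. Hence $\mathbb E\Delta_N\ge ck^{-1/2}$, that is, $e_N\le C\sqrt{\log N}\,\mathbb E\Delta_N$. Combining the two bounds proves the claim. Q.E.D.

### EC.1.6. Proof of Theorem 2

**Part (a).** Mark coordinate $d$. There are $r$ other free coordinates, so $p^+\ge r\pi$ and $p^-\le1-(d-1)\pi$. Proposition 2(1) applies with $\omega=(1-(d-1)\pi)/(r\pi)<1$. Conclude as in Theorem 1(c).

**Part (b).** Mark the coordinate favored by the widest-side tree. Then $p^+\le r\pi\le1-(d-1)\pi=p^-$.

If a path has $M\ge1$ marked cuts, some coordinate receives at least $M/d$ of them. Just before the last of these, that coordinate is widest and has nominal size at most $(1-\lambda)^{M/d-1}$. Nominal sizes never increase, so

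$$\Lambda\le(1-\lambda)^{K/d-1}. \tag{EC.4}$$

By Proposition 2(2), $K\to\infty$ in probability. Proposition 1(1) then gives $\mathbb E\Delta_N\to0$.

Suppose $\pi<\pi^*$. Give a cell with $M$ marked cuts the weight $\zeta^M$, where $0<\zeta<1$. Each generation multiplies the expected total weight of the cells meeting $\mathcal U$ by at most

$$1+r\pi-p^-+2\zeta=(r+d-1)\pi+2\zeta .$$

This is below one for small $\zeta$. Evaluating at depth $t_0$ gives $\mathbb E\zeta^K\le N^{-c}$. Now use (EC.4), Jensen's inequality and Proposition 1(1).

**Part (c).** For a median tree we may take $t_0=\log_2(1/\rho)-O(1)$. A cut is unmarked with conditional probability at most $d\pi$. The probability that some path has at least $\varepsilon t_0$ unmarked cuts among its first $t_0$ is therefore at most

$$2^{t_0}\cdot2^{t_0}\cdot(d\pi)^{\varepsilon t_0},$$

which is at most $N^{-2}$ for small $\pi$. Outside this event, $K\ge(1-\varepsilon)t_0$, and (EC.4) gives $\Lambda\le C\rho^{(1-\varepsilon)/d}$. Proposition 1(1) and the Borel–Cantelli lemma prove the upper bound.

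For the converse, stop each path at its first cell with $\mu\le\rho^{1-\varepsilon}$. The values of $\mu$ at these cells sum to one, so there are at least $\rho^{-(1-\varepsilon)}$ of them. Each has $\mu\ge\lambda\rho^{1-\varepsilon}$, and hence a coordinate $j$ with $a_j\ge c\rho^{(1-\varepsilon)/d}$.

From each such cell, follow lower children to a leaf. This takes at most $C(1+\varepsilon\log(1/\rho))$ cuts, and each avoids $j$ with conditional probability at least $\pi$. All of them avoid $j$ with probability at least $c\rho^{C'\varepsilon}$, where $C'$ depends only on $\pi$ and $\lambda$.

These events are conditionally independent across the stopped cells. If $(C'+1)\varepsilon<1$, one of them occurs with probability tending to one. Apply Lemma 2 and Proposition 1(3), with $\ell$ a small multiple of $\rho^{(1-\varepsilon)/d}$. Q.E.D.

### EC.1.7. Proof of Corollary 1

Here $g(z\mid x)=z_2$ and $p_d^+/p_d=d^{z_1}$. The proofs of Theorem 1(b) and (c), with $j=d$, supply a leaf meeting $\mathcal U$ with $a_d^\beta\ge\kappa$, with the stated probabilities. Here $\kappa=c_\varepsilon(\log\log N)^{-\theta'}$ if $d^{z_1}=1$, and $\kappa=1$ otherwise.

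Choose $z_1$ so that $(z_1,x)$ lies in this leaf, and put $z_2=1-\alpha-c'\kappa$. The function $\varphi$ is bounded away from zero near $1-\alpha$, and $e_N=o(\kappa)$. For small $c'$, Proposition 1(2) therefore gives $\hat g(z\mid x)\ge1-\alpha$. By optimality, $g(\hat z\mid x)=\hat z_2\le1-\alpha-c'\kappa$. Q.E.D.

### EC.1.8. Proof of Corollary 2

For $\lambda=1/2$ and $j\ge2$,

$$\eta_1(q)=-\log_2\big(1-p_1(1-2^{1-q})\big),\qquad \eta_j(q)=-\log_2\big(1+p_1-p_j(1-2^{-q})\big).$$

At the stated probabilities these functions coincide, and they are positive exactly for $q>1$. This gives the formula for $\gamma$. The choice $q=2$ gives the lower bound.

Consider any other probability vector with $D<0$. If $p_1<1/(2d-1)$, then $\eta_1(q)$ is strictly smaller for every $q>1$, and it is nonpositive for $q\le1$. Otherwise $p_1\ge1/(2d-1)$ and some $p_j<2/(2d-1)$, so $\eta_j(q)$ is strictly smaller for every $q>0$. The maxima defining $\gamma$ are attained, so $\gamma$ is strictly smaller in both cases. Q.E.D.
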